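\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Exp}{Exp}

\title{The Shapley Value Plateau\\ in Weighted Voting Games with Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted voting games whose $n$ positive weights are drawn independently from a distribution that is either arithmetic or strongly non-lattice, such as any distribution with a density. If the mean is finite, we show that almost surely every Shapley--Shubik value agrees, up to an error of $e^{-cn}$, with an explicit polynomial in the weights which does not involve the quota. This holds simultaneously for all agents and all relative quotas in $[\epsilon,1-\epsilon]$. For atomless distributions the error is optimal up to the value of $c$.

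If the distribution also has an exponential moment, then the expected error is $O(e^{-cL})$ for quotas at distance at least $L\le n$ from zero and from the total weight, and no other distribution admits such an estimate. For these distributions we obtain the expected Shapley value of every rank. This strengthens a theorem of Filmus, Oren and Soundararajan, which gives the two extreme expected values with error $e^{-cn^{1/4}}$ under stronger hypotheses, and it proves their conjectures on normalized weights and on intermediate ranks.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a weighted voting game, each of $n$ agents holds a positive weight, and a coalition wins when its total weight reaches a given quota. Parliaments, councils of states and meetings of shareholders are the usual examples. The influence of an agent in such a body can be very different from its weight. A standard measure of influence is the Shapley--Shubik value \citep{SS54}, or Shapley value for short: the probability that, when the agents join a coalition in random order, this agent is the one who makes it win.

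For a particular weight vector, the Shapley values can depend erratically on the quota. \citet{FOS16} found that randomness removes much of this behavior. They draw the weights i.i.d.\ from a density which decays exponentially, is piecewise differentiable and monotone, and satisfies a condition near the bottom of its support. They show that over a wide range of quotas, the \emph{expected} values of the \emph{lightest and heaviest} agents are given by formulas independent of the quota, with error $O(e^{-cn^{1/4}})$. They conjecture analogous formulas for the other agents and for weights normalized to sum to one, and they ask about the distribution of the values. This suggests a stronger question:

\medskip
\noindent\emph{In a single game with random weights, are the Shapley values themselves essentially independent of the quota, and if so, what are they?}
\medskip

We answer it for \emph{regular} distributions, meaning those that are arithmetic or strongly non-lattice. Every distribution with a density is regular. Suppose that the mean is finite and that the quota lies between $\epsilon$ and $1-\epsilon$ times the total weight. Then almost surely, for large $n$, the Shapley value of each agent $k$ is within $e^{-cn}$ of
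\[
 w_k\int_0^a\prod_{j\ne k}(1-uw_j)\,du,
\]
where $a>0$ is any sufficiently small constant. We prove three further results.
\begin{itemize}
\item For regular distributions with an exponential moment, we determine the expected value of every rank, with or without normalization. At a fixed relative quota the error is $O(e^{-cn})$. This contains the main theorem of \citet{FOS16} and proves their Conjectures 1--3.
\item For regular $X$, the ratio of power to relative weight tends to $1$ almost surely, uniformly over agents and over the quotas above, if and only if $\Ex X$ and $\Ex|\log X|$ are finite. We also find the second-order term.
\item Regularity and an exponential moment are together necessary and sufficient for the expected error to decay exponentially in the distance of the quota from the ends of its range.
\end{itemize}

\paragraph{Structure of the paper} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:defs} fixes notation. Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, together with its consequences and its converse. Sections~\ref{sec:uniform} and~\ref{sec:exp} work out the uniform and exponential distributions. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and the other general results in Section~\ref{sec:ext}. The main proof rests on an exact identity, Proposition~\ref{pro:identity}, which is established in Section~\ref{sec:identity}. Section~\ref{sec:conclusions} lists open problems.

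\section{Related Work}\label{sec:related}

The closest work is that of \citet{FOS16}. They condition on the extreme weight, which leaves the other weights i.i.d., and then apply a renewal theorem that they prove by shifting a contour. We also extract the main term as a residue. However, we apply the transform to the game with its weights fixed, and take expectations only of the error terms. Sorting and normalizing the weights then cause no difficulty.

Random weights were also studied by \citet{JT14}, who show that for weights uniform on the simplex the expected ratio of Shapley value to weight tends to one. \citet{BKSSZ} study the ranked weights and Banzhaf indices in the same model, and \citet{OFZB14} study the effect of the quota in balls-and-bins models.

For deterministic weights, \citet{Neyman82} proved that the Shapley values approach the relative weights in $\ell^1$ when the largest weight is negligible compared with the distance of the quota from both ends of its range. This needs no regularity, but it gives no rate and does not control the relative error of an individual agent. \citet{LM04} obtain limits for ratios of power in special sequences of games with many repeated weights. \citet{Kurz} shows that in the worst case the $\ell^1$ distance is not $O(\Delta/\min(q,1-q))$, where $\Delta$ is the largest relative weight and $q$ the relative quota.

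Independence of the quota has a precedent in the oceanic games of \citet{MS78}, which have finitely many major agents and a continuum of minor ones. In their interior case the values do not depend on the quota and have an explicit algebraic form. Our formula can be viewed as a counterpart for games with no ocean.

Our proofs use the integral formula of \citet{Owen72}, Selberg's band-limited approximations to an interval \citep[see][]{Vaaler85}, and a result of \citet{Kesten71} on sums with infinite mean. Regularity and exponential moments are the classical hypotheses for an exponential error term in the renewal theorem \citep{Stone65}.

\section{Definitions}\label{sec:defs}

\paragraph{General notation} Throughout, $X$ is a strictly positive random variable and $\mu=\Ex X$. We say that $X$ is \emph{arithmetic} if $X\in h\mathbb Z$ almost surely for some $h>0$; the largest such $h$ is its \emph{span}. It is \emph{strongly non-lattice} if $\limsup_{t\to\infty}\Ex\cos(tX)<1$. It is \emph{regular} if it has one of these two properties. By the Riemann--Lebesgue lemma, $X$ is regular whenever its law has a non-zero absolutely continuous part. We call $X$ \emph{light-tailed} if $\Ex e^{\lambda X}<\infty$ for some $\lambda>0$.

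The letters $C,c$ denote positive constants which may change from line to line. They, and the constants in $O(\cdot)$, depend only on the law of $X$ and on parameters declared fixed. We write $y_+=\max(y,0)$ and use $\Rightarrow$ for convergence in distribution. A supremum over the empty set is $0$.

\paragraph{Weighted voting games} Given weights $0<w_1\le\dots\le w_n$ with $n\ge2$, write $w(S)=\sum_{j\in S}w_j$ and $W=w([n])$. The Shapley value of agent $k$ at quota $Q$ is
\begin{equation}\label{eq:shapley}
 \varphi_k(Q)=\sum_{S\subseteq[n]\setminus\{k\}}\frac{\mathbf 1[w(S)<Q\le w(S)+w_k]}{n\binom{n-1}{|S|}}.
\end{equation}
This is the probability that the predecessors of $k$ in a uniformly random order have total weight in $[Q-w_k,Q)$. The values sum to $1$ if $0<Q\le W$, and vanish otherwise. The relative weights are $\omega_k=w_k/W$, and $H=\sum_k\omega_k^2$.

\paragraph{Random weights} Let $x_1,x_2,\dots$ be independent copies of $X$, with partial sums $S_m=x_1+\dots+x_m$. The weights of the $n$th game are $x_1,\dots,x_n$ sorted in non-decreasing order. Almost sure statements refer to this sequence of games. Following \citet{FOS16}, we consider two models with a parameter $q\in(0,1)$. In the \emph{natural model} the quota is $Q=qn\mu$. In the \emph{normalized model} the weights are $\omega_k$ and the quota is $q$, which is the same as taking $Q=qW$.

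\section{Main result and applications}\label{sec:main}

Call $a>0$ \emph{admissible} if $\Ex|1-aX|<1$. When $\mu<\infty$, all small $a$ are admissible, because $(\Ex|1-aX|-1)/a\to-\mu$ as $a\to0$ by dominated convergence. When $\Ex X^2<\infty$, every $a\le\mu/\Ex X^2$ is admissible, because
\begin{equation}\label{eq:second}
 \Ex(1-uX)^2\le1-u\mu\qquad(0\le u\le\mu/\Ex X^2).
\end{equation}
For a fixed admissible $a$, define the \emph{plateau value} of agent $k$ by
\[
 \psi_k=w_k\int_0^a\prod_{j\ne k}(1-uw_j)\,du .
\]

Our main theorem says that the Shapley values approach the plateau values exponentially fast as the quota moves away from $0$ and $W$. If $X$ has a heavy tail, the quota must first clear a margin $R$ that accounts for the very large weights.

\begin{theorem}\label{thm:main}
Let $X$ be regular with finite mean. Fix an admissible $a$ and a level $M\in(0,\infty)$, and put $R=\sum_j(w_j-M)_+$. If $X$ is light-tailed, we also allow $M=\infty$, so that $R=0$. There are $C,c>0$ such that for all $n\ge2$ and $0\le L\le n$,
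\begin{equation}\label{eq:main}
 \Ex\left[\sum_{k=1}^n\ \sup_{L+R\le Q\le W-L-R}|\varphi_k(Q)-\psi_k|\right]\le Ce^{-cL}.
\end{equation}
\end{theorem}

The supremum is inside the expectation, so the quota may depend on the weights in any way. The proof is given in Section~\ref{sec:proof}. A first consequence needs no moment beyond the mean.

\begin{corollary}\label{cor:as}
Let $X$ be regular with finite mean, and fix an admissible $a$ and $\epsilon\in(0,1/2)$. There is $c>0$ such that almost surely, for all large $n$,
\[
 \sum_{k=1}^n\ \sup_{\epsilon\le q\le1-\epsilon}|\varphi_k(qW)-\psi_k|\le e^{-cn}.
\]
\end{corollary}
\begin{proof}
Choose $M$ with $\Ex(X-M)_+\le\epsilon\mu/3$, and let $L=n\min(1,\epsilon\mu/3)$. By the strong law of large numbers, almost surely $L+R\le\epsilon W$ for large $n$. By Markov's inequality, the sum in~\eqref{eq:main} exceeds $e^{-cL/2}$ with probability at most $Ce^{-cL/2}$. This is summable in $n$, so the Borel--Cantelli lemma applies.
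\end{proof}

We turn to expected values. Let $\chi\colon(0,1)\to(0,\infty)$ be the quantile function of $X$, and let
\[
 \mu_-(v)=\frac1v\int_0^v\chi(t)\,dt,\qquad \mu_+(v)=\frac1{1-v}\int_v^1\chi(t)\,dt.
\]
For atomless $X$, these are the means of $X$ conditioned on $X\le\chi(v)$ and on $X\ge\chi(v)$. Let $V_k$ be the $k$th smallest of $n$ independent $U(0,1)$ variables, so that $\chi(V_k)$ is distributed as $w_k$. Define
\begin{equation}\label{eq:Phi}
 \Phi_k=\Ex\left[\chi(V_k)\int_0^a\bigl(1-u\mu_-(V_k)\bigr)^{k-1}\bigl(1-u\mu_+(V_k)\bigr)^{n-k}\,du\right].
\end{equation}

\begin{theorem}\label{thm:expected}
Let $X$ be regular and light-tailed, and fix $0<a\le\mu/\Ex X^2$.
\begin{enumerate}
\item[(a)] For all $n\ge2$ and $q\in(0,1)$,
\[
 \sum_{k=1}^n|\Ex\varphi_k(qW)-\Phi_k|\le Ce^{-cnq(1-q)},\qquad
 \sum_{k=1}^n|\Ex\varphi_k(qn\mu)-\Phi_k|\le Ce^{-cnq(1-q)^2}.
\]
\item[(b)] We have
\[
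 \Phi_1=\frac1n\Ex\left[\frac{\chi(V_1)}{\mu_+(V_1)}\right]+O(e^{-cn}).
\]
If $\int_0^1v^{r-1}\chi(v)/\mu_-(v)\,dv<\infty$ for a fixed integer $r\ge1$, then for $n\ge r$ also
\[
 \Phi_n=\frac1n\Ex\left[\frac{\chi(V_n)}{\mu_-(V_n)}\right]+O(e^{-cn}).
\]
This condition holds with $r=2$ whenever $X$ has a bounded density.
\item[(c)] For fixed $p\in(0,1)$ and $|k-pn|\le1$,
\[
 \Phi_k=\frac1n\Ex\left[\frac{\chi(V_k)}{p\mu_-(V_k)+(1-p)\mu_+(V_k)}\right]+O(n^{-2}).
\]
\end{enumerate}
\end{theorem}

The condition in (b) says only that the main term is finite when $n=r$. The main terms in (b) are those of Theorem~1 of \citet{FOS16}, whose hypotheses imply ours. Their quotas satisfy $qn\mu\ge n^{1/4}$ and, for large $n$, $1-q\ge n^{-1/3}$.\footnote{We read the endpoint $(1-\epsilon)\Ex X$ in their Theorem~1 as $(1-\epsilon)n\Ex X$, as in their proof, and the endpoint $1-Kn^{1/3}$ in their Conjecture~3 as $1-Kn^{-1/3}$.} In that range $nq(1-q)^2\ge cn^{1/4}$, so Theorem~\ref{thm:expected} recovers their theorem. For fixed $q$ it lowers the error from $e^{-cn^{1/4}}$ to $e^{-cn}$.

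In the normalized model, (a) and (b) prove their Conjecture~1. By (a), the expectations in the two models differ by $O(e^{-cn})$ for fixed $q$, so the limits in their Corollary~1 carry over, which is their Conjecture~2. Parts (a) and (c) prove their Conjecture~3, with $O(n^{-2})$ in place of $o(1/n)$.

Expanding the plateau values lets us compare power with weight.

\begin{theorem}\label{thm:prop}
Let $X$ be regular and fix $\epsilon\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $\mu<\infty$, then almost surely, for all large $n$, all $k$ and all $q\in[\epsilon,1-\epsilon]$,
\[
 \varphi_k(qW)=\omega_k\bigl(1+\omega_k-H+O(\omega_n^2)\bigr)+O(e^{-cn}).
\]
If moreover $\Ex|\log X|<\infty$, the term $O(e^{-cn})$ can be omitted.
\item[(b)] We have
\[
 \max_k\sup_{\epsilon\le q\le1-\epsilon}\left|\frac{\varphi_k(qW)}{\omega_k}-1\right|\to0\quad\text{almost surely}
\]
if and only if $\mu<\infty$ and $\Ex|\log X|<\infty$.
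\end{enumerate}
\end{theorem}

For example, uniform proportionality holds for every Pareto distribution with finite mean. Our last general result shows that the hypotheses of the case $R=0$ of Theorem~\ref{thm:main} cannot be weakened, and that the error in Corollary~\ref{cor:as} has the right form.

\begin{theorem}\label{thm:converse}
Let $X$ be any strictly positive random variable.
\begin{enumerate}
\item[(a)] Suppose that for some $C,c>0$, the bound~\eqref{eq:main} holds with $R=0$ for all $n\ge2$ and $0\le L\le n$, with the $\psi_k$ replaced by any functions of the weights. Then $X$ is regular and light-tailed.
\item[(b)] Suppose that $X$ is atomless with finite mean, and fix $\epsilon\in(0,1/2)$. Almost surely, for all large $n$, every $k$ and every real $y$ satisfy
\[
 \sup_{\epsilon\le q\le1-\epsilon}|\varphi_k(qW)-y|\ge 2^{-n}/n.
\]
\end{enumerate}
\end{theorem}

\section{The Uniform Distribution}\label{sec:uniform}

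Our results give limit laws as well as expectations. We illustrate this in the normalized model.

\begin{theorem}
Let $X=U(0,1)$. For all $q\in(0,1)$,
\[
 \Ex\varphi_n(qW)=\frac2n+O(e^{-cnq(1-q)}).
\]
For fixed $q\in(0,1)$,
\[
 \sqrt n\,\bigl(n\varphi_n(qW)-2\bigr)\Rightarrow N(0,4/3),\qquad \tfrac12n^2\varphi_1(qW)\Rightarrow\Exp(1).
\]
If also $p\in(0,1)$ is fixed and $k=\lceil pn\rceil$, then $n^2(\varphi_k(qW)-\omega_k)\to4p(p-2/3)$ almost surely.
\end{theorem}
\begin{proof}
Here $\chi(v)=v$ and $\mu_-(v)=v/2$, so the first claim follows from Theorem~\ref{thm:expected}. Almost surely $W/n\to1/2$, so Theorem~\ref{thm:prop} gives $\varphi_k(qW)=\omega_k(1+O(1/n))$ for all $k$. Now $\sqrt n(1-w_n)\to0$ in probability and $nw_1\Rightarrow\Exp(1)$. By the central limit theorem and the delta method, $\sqrt n(n/W-2)\Rightarrow N(0,16/12)$. This gives both limit laws. Finally, for $k=\lceil pn\rceil$ we have $n\omega_k\to2p$ and $nH\to4/3$ almost surely, and the last claim follows from Theorem~\ref{thm:prop}(a).
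\end{proof}

Thus, asymptotically, the heaviest third of the agents have more power than weight, and the rest have less.

\section{The Exponential Distribution}\label{sec:exp}

For exponential weights, the vector $(x_1,\dots,x_n)/W$ is uniform on the simplex. The fluctuations of the largest Shapley value now come from the largest weight rather than from $W$.

\begin{theorem}
Let $X=\Exp(1)$. For all $q\in(0,1)$,
\begin{align*}
 \Ex\varphi_n(qW)&=\int_0^\infty\frac{x(1-e^{-x})^n}{e^x-1-x}\,dx+O(e^{-cnq(1-q)}),\\
 \Ex\varphi_1(qW)&=\int_0^\infty\frac{xe^{-nx}}{1+x}\,dx+O(e^{-cnq(1-q)}).
\end{align*}
For fixed $q\in(0,1)$ and every real $y$,
\[
 \Pr[n\varphi_n(qW)-\log n\le y]\to e^{-e^{-y}},\qquad n^2\varphi_1(qW)\Rightarrow\Exp(1).
\]
\end{theorem}
\begin{proof}
At $v=1-e^{-x}$ we have $\chi(v)=x$, $\mu_+(v)=1+x$ and $v\mu_-(v)=1-(1+x)e^{-x}$. Substituting in Theorem~\ref{thm:expected} gives the two integrals, which are those found by \citet{FOS16} in the natural model. By Theorem~\ref{thm:prop},
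\[
 n\varphi_k(qW)=w_k\cdot\frac nW\,(1+O(\omega_n)).
\]
The factor multiplying $w_k$ is $1+O(n^{-1/2})$ in probability. The limit laws follow because $\Pr[w_n\le\log n+y]\to e^{-e^{-y}}$ and $nw_1$ has law $\Exp(1)$.
\end{proof}

\section{Proving Theorem \ref{thm:main}}\label{sec:proof}

The sum in~\eqref{eq:main} does not depend on how the agents are labelled, so we can work with the unsorted weights. Let $\varphi(Q)$ and $\psi$ be the Shapley value and the plateau value of the agent with weight $x_n$, and let $I=[L+R,W-L-R]$. By exchangeability, it suffices to prove that
\begin{equation}\label{eq:goal}
 \Ex\sup_{Q\in I}|\varphi(Q)-\psi|\le\frac Cne^{-cL}.
\end{equation}
All functions of $Q$ below are left-continuous, so the suprema are measurable.

For $p\in[0,1]$, let $\xi_1,\dots,\xi_{n-1}$ be independent Bernoulli variables of mean $p$, independent of the weights. Put
\[
 A_p=\sum_{j<n}\xi_jx_j,\qquad f_p(Q)=\Pr[Q-x_n\le A_p<Q\mid x_1,\dots,x_n].
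\]

\begin{lemma}[\citealp{Owen72}]\label{lem:owen}
For every $Q$, we have $\varphi(Q)=\int_0^1f_p(Q)\,dp$.
\end{lemma}
\begin{proof}
Order the agents by independent $U(0,1)$ arrival times. Given that our agent arrives at time $p$, each other agent precedes it independently with probability $p$.
\end{proof}

We will replace $f_p$ by its low-frequency part. Define the entire functions
\[
 b_x(s)=\int_0^xe^{-sy}\,dy=\frac{1-e^{-sx}}s,\qquad
 F(u,s)=b_{x_n}(s)\prod_{j<n}\bigl(1-ub_{x_j}(s)\bigr).
\]
Since $1-psb_x(s)=1-p+pe^{-sx}$, for real $t$ we have
\begin{equation}\label{eq:nu}
 F(ipt,it)=b_{x_n}(it)\nu_p(t),\quad\text{where}\quad
 \nu_p(t)=\Ex[e^{-itA_p}\mid x_1,\dots,x_n]=\prod_{j<n}(1-p+pe^{-itx_j}).
\end{equation}
If $X$ is arithmetic with span $h$, let
\[
 \kappa(s)=\frac{hs/2}{\sinh(hs/2)},\qquad Q^*=h\bigl(\lceil Q/h\rceil-\tfrac12\bigr).
\]
Otherwise let $h=0$, $\kappa=1$ and $Q^*=Q$, and read $1/h$ as $\infty$. In both cases $|Q^*-Q|\le h/2$, and $\kappa$ is even and holomorphic in $|s|<2\pi/h$, with $\kappa(0)=1$. For a finite $\theta$ with $0<\theta\le1/h$, to be chosen shortly, let
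\[
 \tilde f_p(Q)=\frac1{2\pi i}\int_{-i\theta}^{i\theta}\kappa(s)e^{sQ^*}F(ps,s)\,ds.
\]

The plateau value enters through the following identity, which holds for every weight vector. We prove it in Section~\ref{sec:identity}.

\begin{proposition}\label{pro:identity}
Let $0\le p_0\le1/2$, and let
\[
 G(s)=\int_{p_0s}^{a+s/2}F(u,s)\,du.
\]
Let $\Gamma$ be the left half of the circle $|s|=\theta$, oriented from $i\theta$ to $-i\theta$. For every $Q$,
\[
 \int_{p_0}^{1-p_0}\tilde f_p(Q)\,dp=\psi-\frac1{2\pi i}\int_\Gamma\kappa(s)\bigl(e^{sQ^*}+e^{s(W-Q^*)}\bigr)G(s)\,\frac{ds}s.
\]
\end{proposition}

\subsection{Estimating the error terms}

Three errors remain: the values of $p$ near $0$ and $1$, the difference $f_p-\tilde f_p$, and the integral over $\Gamma$. We first choose the parameters.

Write $X=Y+Z$, where $Y=\min(X,M)$ and $Z=(X-M)_+$. Likewise write $x_j=y_j+z_j$, so that $R=\sum_{j\le n}z_j$. Under either hypothesis on $M$, there is $\lambda\in(0,1]$ with
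\[
 K:=\Ex[Xe^{\lambda Y}]<\infty.
\]
For $s=-\sigma+it$ with $0\le\sigma\le\lambda$, we have $|b_X(s)|\le Xe^{\sigma X}$, and hence
\begin{equation}\label{eq:dom}
 e^{-\sigma Z}|b_X(s)|\le Xe^{\lambda Y}.
\end{equation}
For such $s$ and complex $u$, define
\[
 \rho(u,s)=\Ex\bigl[e^{-\sigma Z}|1-ub_X(s)|\bigr].
\]
This is a convex function of $u$. By~\eqref{eq:dom} and dominated convergence, $\rho(a+s/2,s)\to\Ex|1-aX|<1$ as $s\to0$. We can therefore fix $\delta\in(0,1)$ and $0<\theta\le\min(\lambda,1/h)$ so that
\begin{equation}\label{eq:far}
 \rho(a+s/2,s)\le1-\delta\qquad(s\in\Gamma).
\end{equation}

Let $d(t)=1-\Ex\cos(tX)\in[0,2]$, and let
\[
 \eta=\inf\{d(t):\theta/2\le|t|\le\pi/h\}.
\]
Regularity gives $\eta>0$. Indeed, $d$ is continuous, and it vanishes at $t\ne0$ only if $X\in(2\pi/|t|)\mathbb Z$ almost surely. In the arithmetic case this forces $|t|\ge2\pi/h$. In the strongly non-lattice case it cannot happen, and $d$ is bounded away from zero at infinity. Since $|1-p+pe^{i\alpha}|^2=1-2p(1-p)(1-\cos\alpha)$, we also have
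\begin{equation}\label{eq:char}
 \Ex|1-p+pe^{-itX}|\le1-p(1-p)d(t).
\end{equation}

Finally, let $\beta=\min(1/(2K),\delta/4)$ and $p_0=\beta L/(n-1)$. As $L\le n\le2(n-1)$,
\begin{equation}\label{eq:p0}
 p_0\le\delta/2<1/2,\qquad (n-1)p_0K\le L/2.
\end{equation}
Of these parameters, only $p_0$ depends on $n$ or $L$.

\begin{lemma}\label{lem:ends}
If $p\le p_0$ or $p\ge1-p_0$, then $\Ex\sup_{Q\in I}f_p(Q)\le Ce^{-\lambda L/2}$.
\end{lemma}
\begin{proof}
Suppose that $p\le p_0$. For $Q\in I$, the inequality $A_p+x_n\ge Q$ implies
\[
 y_n+\sum_{j<n}\xi_jy_j\ge L,
\]
an event which does not involve $Q$. Since $\Ex e^{\lambda Y}\le1+\lambda K$, Markov's inequality and~\eqref{eq:p0} bound its probability by
\[
 e^{-\lambda L}(1+\lambda K)(1+p_0\lambda K)^{n-1}\le(1+\lambda K)e^{-\lambda L/2}.
\]
Suppose now that $p\ge1-p_0$. For $Q\in I$, the inequality $A_p<Q$ implies $W-A_p>L+R$, and so $y_n+\sum_{j<n}(1-\xi_j)y_j\ge L$. The same bound applies.
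\end{proof}

Next we remove the high frequencies. We use Selberg's construction \citep[see][]{Vaaler85}, with the convention $\hat g(t)=\int g(y)e^{ity}\,dy$. For every bounded interval $J$ and every $T>0$, it provides continuous integrable functions $g_-\le\mathbf 1_J\le g_+$ whose transforms vanish outside $[-T,T]$ and which satisfy $\int|g_\pm-\mathbf 1_J|=2\pi/T$.

\begin{lemma}\label{lem:high}
For all $p\in[0,1]$,
\[
 \Ex\sup_{Q\in\mathbb R}|f_p(Q)-\tilde f_p(Q)|\le Ce^{-\eta(n-1)p(1-p)/2}.
\]
\end{lemma}
\begin{proof}
Let $\zeta=\eta(n-1)p(1-p)$. By~\eqref{eq:char} and independence,
\begin{equation}\label{eq:decay}
 \Ex|\nu_p(t)|\le e^{-\zeta}\qquad(\theta\le|t|\le\pi/h).
\end{equation}
Note also that $|\nu_p(t)|\le1$ and $|b_x(it)|\le2/|t|$.

Suppose that $X$ is arithmetic. Given the weights, the probability that $A_p=mh$ is $\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{itmh}\nu_p(t)\,dt$. Summing the geometric series over $\lceil Q/h\rceil-x_n/h\le m<\lceil Q/h\rceil$ gives
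\[
 f_p(Q)=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\kappa(it)e^{itQ^*}b_{x_n}(it)\nu_p(t)\,dt.
\]
By~\eqref{eq:nu}, the part $|t|\le\theta$ is $\tilde f_p(Q)$. On the remaining part $|\kappa(it)b_{x_n}(it)|\le\pi/\theta$, and the claim follows from~\eqref{eq:decay}.

Suppose that $X$ is strongly non-lattice. Take $J=[Q-x_n,Q)$ and $T=\theta e^{\zeta}$. The transform of $\mathbf 1_J$ is $e^{itQ}b_{x_n}(it)$, and $\hat g_\pm$ differ from it by at most $2\pi/T$ everywhere. By Fourier inversion, $f_p(Q)$ lies between the two numbers $\frac1{2\pi}\int_{-T}^T\hat g_\pm(t)\nu_p(t)\,dt$. Therefore
\[
 |f_p(Q)-\tilde f_p(Q)|\le\frac1T\int_{-T}^T|\nu_p(t)|\,dt+\frac1\pi\int_{\theta\le|t|\le T}\frac{|\nu_p(t)|}{|t|}\,dt.
\]
The right-hand side does not depend on $Q$. By~\eqref{eq:decay}, its expectation is at most
\[
 \frac{2\theta}T+2e^{-\zeta}+\frac2\pi e^{-\zeta}\log\frac T\theta\le(4+\zeta)e^{-\zeta}\le4e^{-\zeta/2}.\qedhere
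\]
\end{proof}

To bound $G$, we use the convexity of $\rho$, which reduces the problem to the two endpoints of the integral.

\begin{lemma}\label{lem:G}
Uniformly for $s=-\sigma+it\in\Gamma$,
\[
 \Ex\bigl[e^{-\sigma(L+R)}|G(s)|\bigr]\le\frac Cne^{-cL}.
\]
\end{lemma}
\begin{proof}
By independence and~\eqref{eq:dom},
\begin{equation}\label{eq:product}
 \Ex\bigl[e^{-\sigma R}|F(u,s)|\bigr]\le K\rho(u,s)^{n-1}.
\end{equation}
At the endpoint $u=p_0s$ we have
\[
 |1-p_0sb_X(s)|\le|1-p_0+p_0e^{-itX}|+p_0(e^{\sigma X}-1).
\]
Since $e^{-\sigma Z}(e^{\sigma X}-1)\le\sigma Xe^{\lambda Y}$ and $p_0\le1/2$, inequality~\eqref{eq:char} yields
\[
 \rho(p_0s,s)\le1+p_0\sigma K-p_0d(t)/2.
\]
Parametrize the segment of integration by $u_\tau=(1-\tau)p_0s+\tau(a+s/2)$, where $0\le\tau\le1$. Convexity and~\eqref{eq:far} give
\begin{align*}
 \rho(u_\tau,s)&\le1+p_0\sigma K-(1-\tau)p_0d(t)/2-\tau\delta\\
 &\le1+p_0\sigma K-p_0d(t)/2-\tau\delta/2,
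\end{align*}
because $p_0d(t)/2\le p_0\le\delta/2$. Using~\eqref{eq:p0}, we get
\[
 e^{-\sigma L}\rho(u_\tau,s)^{n-1}\le\exp\left(-\frac{\sigma+\beta d(t)}2L-\frac{\tau\delta(n-1)}2\right).
\]
On $\Gamma$, either $\sigma\ge\theta/2$ or $\theta/2\le|t|\le\theta$. Hence $\sigma+\beta d(t)\ge\min(\theta/2,\beta\eta)$. The segment has length at most $a+1$, and $\int_0^1e^{-\tau\delta(n-1)/2}\,d\tau\le C/n$. Integrating~\eqref{eq:product} along the segment proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $Q\in I$, both $Q^*$ and $W-Q^*$ are at least $L+R-h/2$. The function $\kappa(s)/s$ is bounded on $\Gamma$. Lemma~\ref{lem:owen} and Proposition~\ref{pro:identity} therefore give
\begin{align*}
 \sup_{Q\in I}|\varphi(Q)-\psi|\le{}&\int_{[0,p_0]\cup[1-p_0,1]}\sup_{Q\in I}f_p(Q)\,dp
 +\int_{p_0}^{1-p_0}\sup_Q|f_p(Q)-\tilde f_p(Q)|\,dp\\
 &+C\int_\Gamma e^{(L+R)\Re s}|G(s)|\,|ds|.
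\end{align*}
Take expectations. By Lemma~\ref{lem:ends}, the first term contributes at most $Cp_0e^{-\lambda L/2}\le(C/n)e^{-\lambda L/4}$. By Lemma~\ref{lem:high}, the second contributes at most
\[
 C\int_{p_0}^{1/2}e^{-\eta(n-1)p/4}\,dp\le\frac Cne^{-\eta\beta L/4}.
\]
By Lemma~\ref{lem:G}, the third contributes at most $(C/n)e^{-cL}$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Expected values in both models}

\begin{proof}[Proof of Theorem~\ref{thm:expected}]
(a) Realize the sorted weights as $w_j=\chi(V_j)$. Given $V_k=v$, the other uniform variables, taken without order, consist of $k-1$ independent $U(0,v)$ variables and, independently, $n-k$ independent $U(v,1)$ variables. The product in $\psi_k$ is symmetric in the other weights, so $\Ex[\psi_k\mid V_k]$ is the expression inside the expectation in~\eqref{eq:Phi}. In particular, $\Ex\psi_k=\Phi_k$.

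By~\eqref{eq:second} and Minkowski's inequality, the plateau value $\psi$ of an unsorted agent satisfies
\[
 \|\psi\|_2\le\|X\|_2\int_0^ae^{-u\mu(n-1)/2}\,du\le C/n.
\]
Summing over the agents gives
\begin{equation}\label{eq:L2}
 \Bigl\|\sum_k|\psi_k|\Bigr\|_2\le C.
\end{equation}
Let $L=\frac12\min(1,\mu)\,nq(1-q)$. Let $Q$ be either $qW$ or $qn\mu$, and let $B$ be the event $Q\notin[L,W-L]$. Off $B$ we use Theorem~\ref{thm:main} with $M=\infty$. On $B$ we use $\sum_k\varphi_k\le1$, the bound~\eqref{eq:L2} and the Cauchy--Schwarz inequality. This gives
\[
 \sum_k|\Ex\varphi_k(Q)-\Phi_k|\le Ce^{-cL}+C\Pr[B]^{1/2}.
\]
Since $X>0$, we have $\Ex e^{-tX}\le\exp(-t\mu+t^2\Ex X^2/2)$ for $t\ge0$, and hence
\[
 \Pr[W<n\mu-y]\le\exp\left(-\frac{y^2}{2n\Ex X^2}\right)\qquad(y\ge0).
\]
If $Q=qW$, then $B$ implies $W<n\mu/2$, so $\Pr[B]\le e^{-cn}$. If $Q=qn\mu$, then $B$ implies $W<n\mu-(1-q)n\mu/2$, so $\Pr[B]\le e^{-cn(1-q)^2}$. Both estimates follow.

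(b) Let $\varrho=\Ex|1-aX|<1$. Integrating $1-a\chi$ over $(0,v)$ and over $(v,1)$ shows that
\[
 v|1-a\mu_-(v)|\le\varrho,\qquad(1-v)|1-a\mu_+(v)|\le\varrho.
\]
For $k=1$, the inner integral in~\eqref{eq:Phi} equals $(1-(1-a\mu_+)^n)/(n\mu_+)$. The density of $V_1$ is $n(1-v)^{n-1}$, and $\chi\le\mu_+$. So the error is at most
\[
 \int_0^1(1-v)^{n-1}\frac{\chi}{\mu_+}|1-a\mu_+|^n\,dv
 \le\varrho^{n-1}\int_0^1(1+a\chi)\,dv=(1+a\mu)\varrho^{n-1}.
\]
For $k=n$ we argue in the same way, noting that $0\le a\mu_-\le a\mu\le1$. The error is at most
\[
 \int_0^1v^{n-1}\frac{\chi}{\mu_-}(1-a\mu_-)^n\,dv\le\varrho^{n-r}\int_0^1v^{r-1}\frac{\chi}{\mu_-}\,dv.
\]
If $X$ has a density bounded by $D$, then $\chi(v)\ge v/D$ and $\mu_-(v)\ge v/(2D)$. For $r=2$ the last integral is then at most $2D\mu$.

(c) By (a) with $q=1/2$, replacing $a$ by a smaller constant changes $\Phi_k$ by $O(e^{-cn})$. On $J=[p/2,(1+p)/2]$, the functions $\chi$ and $\mu_\pm$ lie between positive constants. We may thus assume that $a\mu_\pm\le1/2$ on $J$. Put
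\[
 m=p\mu_-+(1-p)\mu_+,\qquad A=(k-1)\mu_-+(n-k)\mu_+,
\]
so that $A=nm+O(1)$ on $J$. Since $e^{-y-y^2}\le1-y\le e^{-y}$ for $0\le y\le1/2$, on $J$ the inner integral in~\eqref{eq:Phi} equals
\[
 \int_0^ae^{-uA}\bigl(1+O(nu^2)\bigr)\,du=\frac1A+O(n^{-2})=\frac1{nm}+O(n^{-2}).
\]
By Hoeffding's inequality, $\Pr[V_k\notin J]\le Ce^{-cn}$. This event contributes $O(e^{-cn})$ to $\Phi_k=\Ex\psi_k$, by~\eqref{eq:L2}. It also contributes $O(e^{-cn})$ to the claimed main term, since $\chi/m\le1/(1-p)$ everywhere.
\end{proof}

\subsection{Power and weight}

The necessity of a finite mean comes from a special case of a result of \citet{Kesten71}. We include a proof for completeness.

\begin{lemma}\label{lem:kesten}
If $\mu=\infty$, then almost surely $x_n>S_{n-1}$ for infinitely many $n$.
\end{lemma}
\begin{proof}
Let $m(t)=\Ex\min(X,t)=\int_0^t\Pr[X>y]\,dy$, which is unbounded. Wald's identity, applied to the steps truncated at $t$ and the first passage time above $t$, gives $\sum_{i\ge0}\Pr[S_i\le t]\ge t/m(t)$.

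Let $N_0=1$. Given $N_j$, put $t_j=S_{N_j}$, and let $N_{j+1}$ be the first $n$ with $S_n>2t_j$. Let $E_j$ be the event $x_{N_{j+1}}>2t_j$, which implies $x_n>S_{n-1}$ for $n=N_{j+1}$. The conditional probability of $E_j$ given the first $N_j$ steps is at least
\[
 \pi_j=t_j\Pr[X>2t_j]/m(t_j).
\]
Consider the event that only finitely many $E_j$ occur. On it, $\sum_j\pi_j<\infty$ almost surely, by L\'evy's conditional Borel--Cantelli lemma. Also $t_{j+1}\le4t_j$ for large $j$, so that $m(2t_{j+1})\le m(2t_j)(1+6\pi_j)$. As $t_j\to\infty$, this would make $m$ bounded. Hence the event has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
(a) Fix an admissible $a$. By Corollary~\ref{cor:as}, it suffices to expand
\[
 \frac{\psi_k}{\omega_k}=\int_0^{aW}P_k(t)\,dt,\qquad P_k(t)=\prod_{j\ne k}(1-t\omega_j).
\]
Almost surely $W/n\to\mu$, $\omega_n\to0$, and $\frac1n\sum_j|1-aw_j|\to\Ex|1-aX|<1$. For $0\le u\le a$, convexity gives $|1-uw|-1\le(u/a)(|1-aw|-1)$. Together with $|y|\le e^{|y|-1}$, this shows that for large $n$, all $k$ and $0\le t\le aW$,
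\[
 |P_k(t)|\le\exp\Bigl(\frac t{aW}\sum_{j\ne k}(|1-aw_j|-1)\Bigr)\le e^{-ct}.
\]
Let $T=\omega_n^{-1/4}$, so that $T\le n^{1/4}\le aW$ for large $n$. The range $t>T$ contributes $O(e^{-cT})=O(\omega_n^2)$. For $t\le T$ we expand the logarithm, using $\sum_j\omega_j^3\le\omega_n^2$:
\[
 \log P_k(t)=-t+t\omega_k-\tfrac12t^2H+O\bigl((t^2+t^3)\omega_n^2\bigr).
\]
Since $\omega_k\le\omega_n$ and $H\le\omega_n$, it follows that
\[
 P_k(t)=e^{-t}\Bigl(1+t\omega_k-\tfrac12t^2H+O\bigl((1+t^4)\omega_n^2\bigr)\Bigr).
\]
Integrating gives $\psi_k/\omega_k=1+\omega_k-H+O(\omega_n^2)$.

If $\Ex|\log X|<\infty$, then $(\log x_n)/n\to0$ almost surely, so $\omega_1\ge e^{-o(n)}$. As $\omega_n\ge1/n$, the term $O(e^{-cn})$ is eventually absorbed by $O(\omega_k\omega_n^2)$.

(b) Sufficiency follows from (a), since $\omega_n\to0$. If $\mu=\infty$, then by Lemma~\ref{lem:kesten} one agent holds more than half of the weight for infinitely many $n$. At $q=1/2$, all other agents then have value zero.

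If $\mu<\infty$ but $\Ex|\log X|=\infty$, then $\sum_n\Pr[X<2^{-n}]=\infty$, so almost surely $x_n<2^{-n}$ infinitely often. For such $n$, by~\eqref{eq:shapley}, the quotas at which the agent of weight $x_n$ has positive value form a set of measure at most $2^{n-1}x_n<1$. Since $(1-2\epsilon)W\to\infty$, this agent has value zero at some quota in $[\epsilon W,(1-\epsilon)W]$ once $n$ is large.
\end{proof}

Regularity cannot simply be dropped from (b). Suppose that $\Pr[X=4^{-j}]=2^{-j}$ for $j\ge1$, so that both moment conditions hold. Infinitely often $x_n$ is smaller than all earlier weights, which are then multiples of $4x_n$. Its value is then zero at every quota that is a multiple of $4x_n$.

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) We use the connection with renewal theory found by \citet{FOS16}, in the opposite direction. Let
\[
 U(t)=\sum_{m\ge0}\Pr[S_m<t],\qquad g_x(Q)=U(Q)-U(Q-x).
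\]
Let $\varphi$ be the Shapley value of the agent of weight $x_1$. Conditioning on its position in the order gives
\[
 n\Ex[\varphi(Q)\mid x_1=x]=\sum_{m=0}^{n-1}\Pr[Q-x\le S_m<Q]\to g_x(Q)\qquad(n\to\infty).
\]
Fix $0<Q\le Q'$. For $n\ge Q$, the hypothesis with $L=Q$ and exchangeability give
\[
 n\Ex|\varphi(Q)-\varphi(Q')|\le Ce^{-cQ}+2\Pr[W<Q+Q'].
\]
Letting $n\to\infty$, Jensen's inequality and Fatou's lemma yield $\Ex|g_X(Q)-g_X(Q')|\le Ce^{-cQ}$.

By the elementary renewal theorem, $U(t)/t\to1/\mu$, where $1/\infty=0$. Hence the average of $g_x(Q')$ over $Q'\in[Q,Q+T]$ tends to $x/\mu$ as $T\to\infty$. Another application of Fatou's lemma gives
\begin{equation}\label{eq:renewal}
 \Ex|g_X(Q)-X/\mu|\le Ce^{-cQ}\qquad(Q>0).
\end{equation}
The renewal equation says that $\Ex g_X(Q)=1$ for $Q>0$, so~\eqref{eq:renewal} forces $\mu<\infty$. For large $Q$ we have $g_X(Q)\le U(Q)\le2Q/\mu$. Thus~\eqref{eq:renewal} implies $(Q/\mu)\Pr[X>3Q]\le Ce^{-cQ}$, and $X$ is light-tailed.

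Choose $\gamma>0$ smaller than the constant $c$ in~\eqref{eq:renewal} and such that $\Ex e^{\gamma X}<\infty$. Then $\Lambda(s)=\Ex e^{-sX}$ is holomorphic in $\Re s>-\gamma$. By~\eqref{eq:renewal} and Fubini's theorem, so is
\[
 D_x(s)=\int_0^\infty e^{-sQ}\bigl(g_x(Q)-x/\mu\bigr)\,dQ,
\]
for almost every $x$ with respect to the law of $X$. For $\Re s>0$, the Laplace transform of $g_x$ is $(1-e^{-sx})/(s(1-\Lambda(s)))$. By analytic continuation,
\begin{equation}\label{eq:zeros}
 1-e^{-sx}=(1-\Lambda(s))\bigl(x/\mu+sD_x(s)\bigr)\qquad(\Re s>-\gamma).
\end{equation}

Suppose that $X$ is not strongly non-lattice. Then there are $t_j\to\infty$ with $e^{-it_jX}\to1$ in probability. By dominated convergence, $\Lambda(s+it_j)\to\Lambda(s)$ uniformly in $\Re s>-\gamma$. Since $1-\Lambda$ has an isolated zero at $0$, Hurwitz's theorem gives a zero $s_0\ne0$ of $1-\Lambda$ near $it_j$ for large $j$. By~\eqref{eq:zeros}, $e^{-s_0X}=1$ almost surely. So $X$ is arithmetic. In either case, $X$ is regular.

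(b) Since $X$ is atomless, almost surely all subset sums are distinct. Since $\omega_n\to0$, for large $n$ and every $k$ there is a set $S$ not containing $k$ with $\epsilon W<w(S)<(1-\epsilon)W$. As $Q$ passes $w(S)$, exactly one term of~\eqref{eq:shapley} changes. So $\varphi_k$ jumps by at least $2^{1-n}/n$, and on one side of the jump it differs from $y$ by at least $2^{-n}/n$.
\end{proof}

\section{Proving Proposition \ref{pro:identity}}\label{sec:identity}

We substitute $u=ps$ in the integral over $p$, and reroute it through the point $a+s/2$. The two resulting pieces are mirror images of each other, by a symmetry that corresponds to replacing a coalition by its complement.

\begin{lemma}\label{lem:reflect}
For all complex $u$ and $s$, we have $F(u,s)=e^{-sW}F(u-s,-s)$.
\end{lemma}
\begin{proof}
We have $b_x(-s)=e^{sx}b_x(s)$ and $1+sb_x(-s)=e^{sx}$. Therefore
\[
 1-(u-s)b_x(-s)=e^{sx}\bigl(1-ub_x(s)\bigr).
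\]
Multiply this identity over $x=x_1,\dots,x_{n-1}$, and then by $b_{x_n}(-s)=e^{sx_n}b_{x_n}(s)$.
\end{proof}

\begin{lemma}\label{lem:split}
The function $G$ is entire, $G(0)=\psi$, and
\[
 s\int_{p_0}^{1-p_0}F(ps,s)\,dp=G(s)-e^{-sW}G(-s).
\]
\end{lemma}
\begin{proof}
The function $F$ is a polynomial in $u$ whose coefficients are entire in $s$. So its integrals in $u$ do not depend on the path, and $G$ is entire. Since $b_x(0)=x$, we have $G(0)=\psi$. The left-hand side of the identity equals
\[
 \int_{p_0s}^{(1-p_0)s}F(u,s)\,du=G(s)-\int_{(1-p_0)s}^{a+s/2}F(u,s)\,du.
\]
By Lemma~\ref{lem:reflect} and the substitution $v=u-s$, the last integral is
\[
 e^{-sW}\int_{-p_0s}^{a-s/2}F(v,-s)\,dv=e^{-sW}G(-s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:identity}]
By Fubini's theorem and Lemma~\ref{lem:split},
\[
 \int_{p_0}^{1-p_0}\tilde f_p(Q)\,dp=\frac1{2\pi i}\int_{-i\theta}^{i\theta}\kappa(s)\,\frac{e^{sQ^*}G(s)-e^{-s(W-Q^*)}G(-s)}s\,ds.
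\]
The singularity at $0$ is removable, so the integrand is holomorphic in a neighborhood of the disc $|s|\le\theta$. Move the path to the right half $\Gamma'$ of the circle, oriented from $-i\theta$ to $i\theta$, and treat the two terms separately.

Together, $\Gamma'$ and $\Gamma$ form the positively oriented circle. By the residue theorem,
\[
 \frac1{2\pi i}\int_{\Gamma'}\kappa(s)e^{sQ^*}G(s)\,\frac{ds}s=\psi-\frac1{2\pi i}\int_\Gamma\kappa(s)e^{sQ^*}G(s)\,\frac{ds}s.
\]
The map $s\mapsto-s$ carries $\Gamma'$ to $\Gamma$ with the stated orientations, and it preserves $\kappa(s)\,ds/s$. Hence
\[
 \frac1{2\pi i}\int_{\Gamma'}\kappa(s)e^{-s(W-Q^*)}G(-s)\,\frac{ds}s=\frac1{2\pi i}\int_\Gamma\kappa(s)e^{s(W-Q^*)}G(s)\,\frac{ds}s.
\]
Subtracting the second equation from the first completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For regular i.i.d.\ weights with finite mean, and relative quotas bounded away from $0$ and $1$, the whole vector of Shapley values is almost surely given by one quota-independent formula, up to an exponentially small error. With an exponential moment, the formula yields the expected value of every rank in both the natural and the normalized model.

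Several questions remain. First, we have not determined the best constant $c$. For atomless $X$, Theorem~\ref{thm:converse} shows only that the constant in Corollary~\ref{cor:as} is at most $\log2$. Second, for distributions that are not regular, such as one supported on $\{1,\sqrt2\}$, we expect the error to depend on Diophantine properties of the support. Third, when the mean is infinite, almost sure proportionality fails, and it would be interesting to know when an approximation by plateau values survives in probability.

\end{document}
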